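# The Optimal Noise Exponent for Estimating Band-Limited Landmark Motion Using IMU and Bearing Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately moving landmarks can be located with an inertial measurement unit (IMU) and a monocular camera. We assume persistently exciting bearings, bounded ranges and accelerations, and worst-case measurement errors of size $\epsilon\to0$. The landmark accelerations are unknown, with bandwidth $0<\sigma<\sigma_*$, where $\sigma_*$ is determined by the two excitation constants. First, we design a causal least-squares observer with error at most $\epsilon^\theta$, for any $\theta<1-\sigma/\sigma_*$. We then show that, if the range and acceleration bounds are large enough, no observer achieves a given $\theta>1-\sigma/\sigma_*$, even when the pose is known and only one landmark moves. We also find the optimal exponent for every latency $\kappa\log(1/\epsilon)$. It equals one exactly when $\kappa\ge\sigma_*^{-1}\tan(\pi\sigma/(2\sigma_*))$.

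## I. Introduction

Vehicles that navigate without satellite positioning often rely on an IMU and a single camera. The camera gives directions but no depth, so depth must be inferred from the motion. Wang and Tayebi [1] showed that persistency of excitation (PE) of each bearing is enough for this purpose. Their Riccati observer recovers the body-frame landmark positions, velocity and gravity with global exponential stability, and three known non-aligned landmarks then give the pose and the map. Later designs with global or almost global guarantees include [2], [3].

The analysis in [1] uses the fact that gravity is constant and the landmarks are at rest. The state matrix is then nilpotent in a non-rotating frame, so the observability criteria for real eigenvalues in [4, Lemma 2.10] and [5, Lemma 1] apply. Hamel and Samson [4] noted that a uniformly rotating bearing can hide an oscillatory mode. Moving targets have been treated with polynomial motion models [6], with a second IMU on the target [7], or with a speed bound, which leaves an error bound that does not vanish with the noise [8]. Worst-case noise amplification is studied for finite-dimensional systems in [9], and the noise sensitivity of band-limited predictors in [10]. We know of no earlier matching upper and lower bounds on the causal accuracy that bearing PE provides for band-limited motion.

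Here we ask how far the guarantees of [1] extend when each landmark may have an unknown band-limited acceleration. We find the optimal power of the noise level, both in real time and at every logarithmic latency. In particular, for any positive bandwidth, no real-time observer has an error proportional to the noise on every bounded class of motions. The lower bound comes from a landmark excursion that stays aligned with the line of sight of a slightly perturbed orbit. We also show that the steady planar orbit of [4] is not the worst case.

Two classical tools are used. One is the outer function behind Szegő's prediction formula [11]. The other is the large sieve argument of Donoho and Logan [12], whose extremal constant was evaluated in general by Littmann [13]. Lemmas 1 and 2 put the latter tool in the form we need. Our contributions are Theorems 1 and 2 and Propositions 1–3.

## II. Mathematical Preliminaries

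### A. Notations and Definitions

For $b\in\mathbb S^2$, let $\Pi(b)=I_3-bb^\top$. We write $\omega^\times$ for the cross-product matrix, $\mathrm i$ for the imaginary unit, $\operatorname{sinc}u=\sin u/u$, and $\mathcal Ff(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\mathbb R$.

Let $\mathcal B_\sigma$ be the set of bounded real (scalar or vector) functions with spectrum in $[-\sigma,\sigma]$. Equivalently, they extend to entire functions of exponential type at most $\sigma$. We use the following standard facts [14]:

- If $f\in\mathcal B_\sigma$, then $\|f'\|_\infty\le\sigma\|f\|_\infty$ and $\|f(\zeta)\|\le e^{\sigma|\operatorname{Im}\zeta|}\|f\|_\infty$.
- If also $f\in L^2$, then $\|f\|_\infty\le\sqrt{\sigma/\pi}\,\|f\|_2$.
- Bandwidths add under multiplication.

Throughout, $\epsilon>0$ is small and $L:=\log(1/\epsilon)$. The notation $X\lesssim Y$ means $X\le CL^CY$, with $C$ independent of $\epsilon$, of time, and of the signals in the class considered.

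### B. Exciting Directions and Band-Limited Signals

A direction $b:I\to\mathbb S^2$, on an interval $I$ of length at least $\delta$, is *$(\delta,\mu)$-PE* if
$$\int_t^{t+\delta}\Pi(b(\tau))\,d\tau\ge\mu I_3\quad\text{whenever }[t,t+\delta]\subset I.\tag{1}$$
For $0<\Omega<2\pi/\delta$, define $\Lambda(\Omega):=\lambda(\Omega\delta/2)/\Omega$, where
$$\lambda(\alpha)=\begin{cases}\alpha+\sin\alpha\cos\alpha,&0<\alpha\le\pi/2,\\[2pt]\left(\dfrac1{\alpha-\sin\alpha\cos\alpha}+\dfrac1{2(\alpha-\tan\alpha)}\right)^{-1},&\pi/2<\alpha<\pi.\end{cases}\tag{2}$$

**Lemma 1.** Let $0<\Omega<2\pi/\delta$.

(a) For some $w\in(0,1]$, the direction
$$b_\Omega(t)=[\sqrt w\cos\Omega t,\ \sqrt w\sin\Omega t,\ \sqrt{1-w}]^\top\tag{3}$$
satisfies $\int_t^{t+\delta}b_\Omega b_\Omega^\top\le\Lambda(\Omega)I_3$ for all $t$. One can take $w=1$ if $\Omega\delta\le\pi$.

(b) There are real functions $\psi_1,\psi_2$, supported in $[-\delta/2,\delta/2]$, with $\|\psi_1\|_2^2+\|\psi_2\|_2^2=1$ and $|\mathcal F\psi_1|^2+|\mathcal F\psi_2|^2\ge\Lambda(\Omega)$ on $[-\Omega,\Omega]$.

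*Proof.* See Appendix A. ∎

**Lemma 2.** If $b$ is $(\delta,\mu)$-PE on $I$, $0<\Omega<2\pi/\delta$, and $F\in\mathcal B_\Omega\cap L^2$ takes values in $\mathbb R^3$, then
$$\big(\sqrt{\Lambda(\Omega)}-\sqrt{\delta-\mu}\big)\|F\|_2\le\sqrt\delta\,\big(\|\Pi(b)F\|_{L^2(I)}+\|F\|_{L^2(\mathbb R\setminus I)}\big).\tag{4}$$
Moreover, $\Lambda$ is continuous and decreases strictly from $\delta$ to $\delta/3$.

*Proof.* See Appendix B. ∎

From now on, fix $\delta>0$ and $0<\mu<2\delta/3$. Since $\operatorname{tr}\Pi(b)=2$, this covers all constants allowed by the strict PE inequality in [1]. Define $\sigma_*$ by
$$\Lambda(\sigma_*)=\delta-\mu.\tag{5}$$
For $\mu\le\delta/2$, this reads $\mu=\frac\delta2(1-\operatorname{sinc}(\sigma_*\delta))$ with $\sigma_*\delta\le\pi$.

## III. Problem Formulation

### A. Kinematic Model

The attitude $R\in\mathbb{SO}(3)$, position $p$ and body-frame velocity $v$ satisfy
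$$\dot R=R\omega^\times,\qquad\dot p=Rv,\qquad\dot v=-\omega^\times v+R^\top g+a,\tag{6}$$
where the angular velocity $\omega$ and the apparent acceleration $a$ are continuous. The landmarks $p_1,\dots,p_N$ and the gravity vector $g$ may depend on time. Let $g_i:=g-\ddot p_i$, and define the state $x_i=(q_i,v_i,\eta_i)$ by
$$q_i=R^\top(p_i-p),\qquad v_i=R^\top(\dot p-\dot p_i),\qquad\eta_i=R^\top g_i.\tag{7}$$
For a landmark at rest, $v_i=v$ and $\eta_i=R^\top g$, as in [1].

**Assumption 1.** Each $g_i$ is the restriction to $t\ge0$ of a function in $\mathcal B_\sigma$.

The model of [1] satisfies this assumption with $\sigma=0$.

### B. Monocular Bearing Measurements

With $(R_c,p_c)$ the known camera mounting and $q_i\ne p_c$, the bearings are
$$z_i=R_c^\top\frac{q_i-p_c}{\|q_i-p_c\|}.\tag{8}$$

**Assumption 2.** Each inertial bearing $b_i:=RR_cz_i$ is $(\delta,\mu)$-PE on $[0,\infty)$.

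Let $\mathcal M_B$ be the class of motions that satisfy both assumptions and for which $\|g_i\|_\infty$, $\|a(t)\|$ and $\|q_i(t)\|$ are at most $B$. The measurements are continuous signals $\omega^m$, $a^m$ and $z_i^m\in\mathbb S^2$, each within $\epsilon$ of its true value at all times.

An *observer with latency* $d=\kappa L$, $\kappa\ge0$, is any map from the measurements on $[0,t]$ to estimates $\hat x_i(t)$ of $x_i(t-d)$. It may depend on all the constants above. We call $\theta$ *attainable* if, for every $B$ and all small $\epsilon$, some observer has error at most $\epsilon^\theta$ from some time on, uniformly over $\mathcal M_B$ and the noise. Our objective is to find the supremum of the attainable exponents.

For $0<s<\pi$ and $k\ge0$, let
$$V_s(y)=\frac2\pi\arctan\Big(\tan\frac s2\,\tanh\frac y2\Big),\qquad\Theta(s,k)=\inf_{y>0}\{1-V_s(y)+ky\}.\tag{9}$$
We will show that, for $0<\sigma<\sigma_*$, the supremum is
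$$\theta_*(\sigma,\kappa):=\Theta\Big(\frac{\pi\sigma}{\sigma_*},\frac{\kappa\sigma_*}\pi\Big).\tag{10}$$

The function $\Theta$ is continuous. Indeed, it is concave, nondecreasing and upper semicontinuous in $k$, and $|\partial_sV_s|\le\pi^{-1}\sec^2(s/2)$. Also, $V_s$ increases from $0$ to $s/\pi$, and
$$V_s'(y)=\frac{\sin s}{\pi(\cosh y+\cos s)}$$
decreases strictly from $\pi^{-1}\tan(s/2)$ to $0$. Therefore
$$\theta_*(\sigma,0)=1-\frac\sigma{\sigma_*},\qquad\theta_*(\sigma,\kappa)=1\iff\kappa\ge\frac1{\sigma_*}\tan\frac{\pi\sigma}{2\sigma_*}.\tag{11}$$

## IV. Observer Design

### A. Landmark Position and Velocity Estimation

The observer has two parameters, $\sigma'\in(\sigma,\sigma_*)$ and $\gamma>\kappa$, and uses the horizon $T=\gamma L$. As in closed-form visual-inertial methods [15], we first integrate the IMU signals. At time $t\ge T$, solve on $\tau\in[-T,0]$
$$\hat Q'=\hat Q\,\omega^m(t+\tau)^\times,\qquad\hat\Gamma''=\hat Q\,a^m(t+\tau),\tag{12}$$
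with $\hat Q(-d)=I_3$ and $\hat\Gamma(-d)=\hat\Gamma'(-d)=0$. Put $\hat b_i(\tau)=\hat Q(\tau)R_cz_i^m(t+\tau)$ and
$$J_i(\phi)=\int_{-T}^0\big\|\Pi(\hat b_i)(\phi-\hat\Gamma-\hat Qp_c)\big\|^2d\tau.\tag{13}$$

Let $\mathcal T$ be the space of $\mathbb R^3$-valued trigonometric polynomials of period $4T$ with frequencies at most $\sigma'$. Let $\|\cdot\|_{\mathcal T}$ be the root mean square over a period. The observer is
$$\hat\phi_i=\arg\min_{\phi\in\mathcal T}\big\{J_i(\phi)+\epsilon^2\|\phi\|_{\mathcal T}^2\big\},\qquad\hat x_i(t)=(\hat\phi_i,-\hat\phi_i',-\hat\phi_i'')(-d).\tag{14}$$
This is a linear least-squares problem with $O(L)$ unknowns per landmark. It does not use $B$.

The difficulty in the analysis is that (4) involves the future of the signal, which has not been measured. The following multiplier suppresses the future on a lattice, using only the spare bandwidth.

**Lemma 3.** Let $0<s<\pi$, $k\ge0$ and $0<\vartheta<\Theta(s,k)$. For all small $\epsilon$, there are a scalar $f\in\mathcal B_{\pi-s}$ and an integer $0\le n\le kL$ such that
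$$\|f\|_\infty\le1,\qquad|f(-j)|\le\epsilon\quad(j=1,2,\dots),\qquad|f(n)|\ge\epsilon^{1-\vartheta}.$$

*Proof.* See Appendix C. ∎

**Proposition 1.** Let $0<\sigma<\sigma_*$, $\kappa\ge0$ and $0<\theta<\theta_*(\sigma,\kappa)$. There is $\gamma_0>\kappa$ such that the following holds for all small $\epsilon$. Suppose that $b$ is $(\delta,\mu)$-PE on $I=[-\gamma_0L,0]$, and that $D:\mathbb R\to\mathbb R^3$ satisfies
$$D''\in\mathcal B_\sigma,\qquad\|D(0)\|,\ \|D'(0)\|,\ \|D''\|_\infty\le1,\qquad\|\Pi(b)D\|_{L^2(I)}\le\epsilon.$$
Then $\|D^{(j)}(-\kappa L)\|\le\epsilon^\theta$ for $j=0,1,2$.

*Proof.* See Appendix D. ∎

**Lemma 4.** Let $\gamma\ge6/(\sigma'-\sigma)$. If $\phi''\in\mathcal B_\sigma$ and $\|\phi(\tau)\|\le C(T+|\tau|)^2$ on $\mathbb R$, then some $\bar\phi\in\mathcal T$ satisfies $\|\bar\phi\|_\infty\lesssim1$ and $\|\bar\phi-\phi\|\lesssim\epsilon$ on $[-T,0]$.

*Proof.* See Appendix E. ∎

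We can now state the first main result.

**Theorem 1.** Let $0<\sigma<\sigma_*$, $\kappa\ge0$ and $0<\theta<\theta_*(\sigma,\kappa)$. There are $\sigma'$ and $\gamma$ such that, for every $B$ and all sufficiently small $\epsilon$, the observer (12)–(14) satisfies
$$\|\hat x_i(t)-x_i(t-d)\|\le\epsilon^\theta$$
for all $i$, all $t\ge\gamma\log(1/\epsilon)$, all motions in $\mathcal M_B$ and all admissible measurements.

*Proof.* By continuity, choose $\sigma'\in(\sigma,\sigma_*)$ and $\theta'$ with $\theta<\theta'<\theta_*(\sigma',\kappa)$. Let $\gamma_0$ be given by Proposition 1 for $(\sigma',\kappa,\theta')$, and take $\gamma=\max\{\gamma_0,6/(\sigma'-\sigma)\}$.

Fix $t$ and $i$, and put $R_0=R(t-d)$. Let $Q,\Gamma,b$ be the noise-free versions of $\hat Q,\hat\Gamma,\hat b_i$. Then $Q(\tau)=R_0^\top R(t+\tau)$, and $b(\tau)=R_0^\top b_i(t+\tau)$ is $(\delta,\mu)$-PE. Since $\|(\hat QQ^\top)'\|\le\epsilon$, we have on $[-T,0]$
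$$\|\hat Q-Q\|+\|\hat\Gamma-\Gamma\|+\|\hat b_i-b\|\lesssim\epsilon.$$

Define $\phi(\tau)=R_0^\top(p_i-p)(t+\tau)+\Gamma(\tau)$. By (6), $\phi''(\tau)=-R_0^\top g_i(t+\tau)$, and we extend $\phi$ to $\mathbb R$ by this equation. By (7), $(\phi,-\phi',-\phi'')(-d)=x_i(t-d)$.

The vector $p_i-p$ is bounded by $B$ and its second derivative by $2B$. Taylor's formula on a unit interval gives $\|v_i\|\le3B$, so Lemma 4 applies to $\phi$.

By (8), the bounded vector $\phi-\Gamma-Qp_c$ is parallel to $b$. Hence $J_i(\phi)\lesssim\epsilon^2$. Comparing the minimizer in (14) with $\bar\phi$ gives $J_i(\hat\phi_i)\lesssim\epsilon^2$ and $\|\hat\phi_i\|_{\mathcal T}\lesssim1$. Since $\mathcal T$ has $O(L)$ frequencies, $\hat\phi_i$ and its first two derivatives are $\lesssim1$ on $\mathbb R$.

Let $D=\hat\phi_i-\phi$. Then
$$\|\Pi(\hat b_i)D\|_{L^2(-T,0)}\le J_i(\hat\phi_i)^{1/2}+J_i(\phi)^{1/2}\lesssim\epsilon.$$
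Since $\|D\|\lesssim1$ on $[-T,0]$, the bound $\lesssim\epsilon$ also holds with $b$ in place of $\hat b_i$. Thus $D/(CL^C)$ satisfies the hypotheses of Proposition 1 for a suitable $C$. It follows that $\|\hat x_i(t)-x_i(t-d)\|\lesssim\epsilon^{\theta'}$, which is at most $\epsilon^\theta$ for small $\epsilon$. ∎

**Remark 1.** With exact measurements, one may take $\kappa=0$ and $\epsilon=e^{-t/\gamma}$. The error is then at most $e^{-\theta t/\gamma}$ for large $t$. Exponential convergence therefore survives band-limited landmark motion.

### B. Pose Estimation

Suppose, as in [1], that the first $M\ge3$ landmarks are at rest, known and not aligned. Let $(\hat R,\hat p)$ minimize $\sum_{i\le M}\|p_i-\hat p-\hat R\hat q_i\|^2$ over $\mathbb{SO}(3)\times\mathbb R^3$, and set $\hat p_i=\hat p+\hat R\hat q_i$.

**Corollary 1.** Under these conditions and those of Theorem 1, the estimates $\hat R$, $\hat p$, $\hat v_1$ and $\hat p_i$ are within $O(\epsilon^\theta)$ of the values of $R$, $p$, $v$ and $p_i$ at time $t-d$.

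*Proof.* The true pose has residuals $O(\epsilon^\theta)$, so the minimizer does too. Subtracting two residuals gives $(I_3-\hat RR^\top)(p_i-p_j)=O(\epsilon^\theta)$ for $i,j\le M$. The rotation $\hat RR^\top$ thus moves two independent vectors, and hence their cross product, by $O(\epsilon^\theta)$. This gives $\hat R-R=O(\epsilon^\theta)$. The other bounds follow from $\|q_i\|\le B$ and $v_1=v$. ∎

## V. Lower Bound

The following proposition provides a band-limited excursion $E$ whose entire past is almost aligned with a faster direction $Y$.

**Proposition 2.** Let $0<s<\pi$, $k\ge0$, $\theta>\Theta(s,k)$ and $0<\rho<1/4$. Let $Z_0:\mathbb R\to\mathbb S^2$ be a trigonometric polynomial with frequencies in $(-\pi,\pi)$. There is $\ell>0$ such that, for all small $\epsilon$, one can find

- $E\in\mathcal B_s$ with $\|E\|_\infty\le1$,
- a smooth $Y$ with $\|Y^{(j)}-Z_0^{(j)}\|_\infty\le\rho$ for $j=0,1,2$, and
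- a scalar function $c\ge0$,

such that
$$\|E(u)-c(u)Y(u)\|\le\epsilon\quad(u\le-\ell),\qquad\|E(-\ell-kL)\|>2\epsilon^\theta.\tag{15}$$

*Proof.* See Appendix F. ∎

**Theorem 2.** Let $0<\sigma<\sigma_*$, $\kappa\ge0$ and $\theta>\theta_*(\sigma,\kappa)$. Fix a constant gravity vector $g$ and any landmarks $p_1,\dots,p_{N-1}$ at rest. There is $B$ such that, for all small $\epsilon$ and every $t_1\ge d$, the class $\mathcal M_B$ contains two motions with these data and the following properties:

1. They have the same pose trajectory and IMU signals, and landmark $N$ is at rest in the first one.
2. Their bearings differ by at most $\epsilon$ on $[0,t_1]$.
3. Their values of $p_N(t_1-d)$, and hence of $q_N(t_1-d)$, differ by more than $2\epsilon^\theta$.

Consequently, every observer has worst-case error greater than $\epsilon^\theta$ at every time $t_1\ge d$, even if it is given the exact pose.

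*Proof.* Choose $\sigma_*<\Omega<\Omega_1<2\pi/\delta$, and put $h=\pi/\Omega_1$, $s=\sigma h$ and $k=\kappa/h$. By continuity, we can take $\Omega_1$ so close to $\sigma_*$ that $\Theta(s,k)<\theta$. Choose $0<\rho<1/4$ with
$$\Lambda(\Omega)+8\rho\delta<\delta-\mu,$$
which is possible by Lemma 2 and (5). Apply Proposition 2 to $Z_0(u)=b_\Omega(hu)$.

Let $r=\rho^{-1}\max\{1,\|p_1\|,\dots,\|p_{N-1}\|\}$ and $u(t)=-\ell+(t-t_1)/h$. In both motions, take
$$R\equiv I_3,\qquad p(t)=-p_c-rY(u(t)),\qquad\omega=0,\qquad a=\ddot p-g.$$
Take $p_N\equiv0$ in the first motion and $p_N(t)=E(u(t))$ in the second.

Assumption 1 holds because $s/h=\sigma$. The quantities $\|g_i\|_\infty$, $\|a\|$ and $\|q_i\|$ are bounded independently of $\epsilon$ and $t_1$, which defines $B$.

Each $b_i$ is the direction of $Y+p_i/r$. This vector is within $2\rho$ of $Z_0$, so $b_i$ is within $4\rho$ of $Z_0$. By Lemma 1(a),
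$$\int_t^{t+\delta}b_ib_i^\top\le(\Lambda(\Omega)+8\rho\delta)I_3<(\delta-\mu)I_3.$$
Hence Assumption 2 holds for both motions at all times.

Only the bearing of landmark $N$ differs between the motions. In the first, it is the direction of $Y$. In the second, for $t\le t_1$, it is the direction of a vector within $\epsilon$ of $(r+c)Y$. Since $\|(r+c)Y\|\ge2$, the two directions differ by at most $\epsilon$. Property 3 follows from (15), because $u(t_1-d)=-\ell-kL$.

The exact measurements of the first motion on $[0,t_1]$ are therefore admissible for both. No estimate is within $\epsilon^\theta$ of both states. ∎

**Remark 2.** Theorems 1 and 2 show that (10) is the supremum of the attainable exponents. They do not decide whether the supremum itself is attained. Since $\mathcal M_B$ grows with $\sigma$ and $\Theta(s,k)\to0$ as $s\to\pi$, no positive exponent is attainable for $\sigma\ge\sigma_*$.

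**Remark 3.** For $N=1$, the second motion can also be read as a landmark at rest under a time-varying gravity vector. If several well-separated landmarks are known to be at rest and only $g$ varies, Theorem 1 still applies, but we do not claim that it is optimal.

For $\mu\le\delta/2$, the planar orbit of rate $\sigma_*$ satisfies (1) with no margin, so it is a natural candidate for the worst case. The next result shows that it is strictly easier.

**Proposition 3.** Let $\kappa=0$ and $0<\sigma<\Omega$. In Proposition 1, replace the PE hypothesis by $b(\tau)=Q_0[\cos\Omega\tau,\sin\Omega\tau,0]^\top$ with $Q_0\in\mathbb{SO}(3)$. Then the conclusion holds for every $0<\theta<\frac2\pi\arccos(\sigma/\Omega)$.

*Proof.* See Appendix G. ∎

The proof of Theorem 1 uses PE only through Proposition 1. Hence the observer (14), suitably tuned, achieves these exponents for a uniformly rotating bearing. For $\Omega=\sigma_*$ and $0<\sigma<\sigma_*$, one has $\frac2\pi\arccos(\sigma/\sigma_*)>1-\sigma/\sigma_*$.

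## VI. Numerical Example

Let $\delta=1$ s and $\mu=(\frac12-\frac1\pi)$ s, so that $\sigma_*=\pi/2$ rad/s. Suppose that the landmark accelerations contain no period shorter than 8 s, so that $\sigma=\pi/4$ rad/s. For $0<y=\kappa\sigma_*\le1$, formula (10) becomes
$$\theta_*=1-\tfrac1\pi\big(\arccos y-y\operatorname{arcosh}(1/y)\big).$$

| $\kappa\sigma_*$ | 0 | 0.25 | 0.5 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|
| $\theta_*$ | 0.500 | 0.745 | 0.876 | 0.960 | 1 |

As $\epsilon\to0$, each digit of real-time accuracy costs two digits of sensor precision. Exponent one requires a latency of about 1.47 s per digit. On the steady orbit of rate $\sigma_*$, every exponent below $2/3$ is achieved without latency.

## VII. Conclusions

For bounded motions with PE bearings and landmark accelerations of bandwidth $0<\sigma<\sigma_*$, we determined the optimal worst-case noise exponent at every logarithmic latency. The noise-free exponential convergence obtained in [1] extends to this setting with a least-squares observer. Under noise, the real-time exponent is $1-\sigma/\sigma_*$, and neither a different observer nor exact knowledge of the pose can raise it. The case of stochastic noise remains to be studied.

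## Appendix

### A. Proof of Lemma 1

Rescale time so that $\Omega=1$, the window has length $2\alpha$, and $\Lambda$ becomes $\lambda=\lambda(\alpha)$. A time shift rotates $b_1$ about the third axis, so it suffices to consider $G=\int_{-\alpha}^\alpha b_1b_1^\top$. The functions $\psi$ below are set to zero outside $[-\alpha,\alpha]$.

*Case $\alpha\le\pi/2$.* For $w=1$, we have $G=\operatorname{diag}(\lambda,2\alpha-\lambda,0)\le\lambda I_3$. The function $\psi=\cos t$ satisfies $\mathcal F\psi(\xi)\ge\mathcal F\psi(1)=\|\psi\|_2^2=\lambda$ for $|\xi|\le1$. Take $\psi_1=\psi/\sqrt\lambda$ and $\psi_2=0$.

*Case $\alpha>\pi/2$.* Let $\psi=\cos t-\cos\alpha$, and put
$$P_0:=\mathcal F\psi(0)=2(\sin\alpha-\alpha\cos\alpha),\qquad P_1:=\mathcal F\psi(1)=\alpha-\sin\alpha\cos\alpha.$$
Both are positive, and $1/\lambda=1/P_1-\cos\alpha/P_0$. Take $w=\lambda/P_1$, so that $1-w=-\lambda\cos\alpha/P_0>0$.

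Direct substitution shows that $[0,1,0]^\top$ and $[w^{-1/2},0,-(1-w)^{-1/2}\cos\alpha]^\top$ are eigenvectors of $G$ with eigenvalue $\lambda$. The remaining eigenvalue is smaller, because $G_{11}=w(\alpha+\sin\alpha\cos\alpha)<\lambda$. This proves (a).

For (b), compute
$$\mathcal F\psi(\xi)=\frac{2\big(\sin\alpha\cos(\alpha\xi)-\cos\alpha\,\sin(\alpha\xi)/\xi\big)}{1-\xi^2}.$$
The numerator vanishes exactly when $\xi^2$ is an eigenvalue of the Sturm–Liouville problem
$$-y''=\xi^2y,\qquad y(0)=0,\qquad y'(\alpha)\sin\alpha=y(\alpha)\cos\alpha.$$
Its eigenvalues are real. The least one is $1$, since the eigenfunction $\sin t$ has no zero in $(0,\alpha)$. As $P_1\ne0$, Hadamard's factorization gives $\mathcal F\psi(\xi)=P_0\prod_n(1-\xi^2/\xi_n^2)$ with all $\xi_n>1$.

In particular, $c:=P_0^2/P_1^2-1>0$. The logarithm of $(1+c\xi^2)\mathcal F\psi(\xi)^2$ is concave in $\xi^2\in[0,1]$ and equals $\log P_0^2$ at both ends. Since $\psi(\pm\alpha)=0$, it follows that
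$$|\mathcal F\psi|^2+c|\mathcal F(\psi')|^2\ge P_0^2\quad\text{on }[-1,1].$$
Finally, $\|\psi\|_2^2+c\|\psi'\|_2^2=(P_1-P_0\cos\alpha)+cP_1=P_0^2/\lambda$. Normalizing the pair $(\psi,\sqrt c\,\psi')$ proves (b). ∎

### B. Proof of Lemma 2

Set $b=0$ outside $I$, and write $F=rb+G$ with $r=b^\top F$. Every interval of length $\delta$ now satisfies $\int bb^\top\le(\delta-\mu)I_3$. For any unit vector $n$, the Cauchy–Schwarz inequality gives
$$\big|n^\top(\psi_j*(rb))(t)\big|^2\le(\delta-\mu)\,(\psi_j^2*r^2)(t).$$
Hence $\sum_j\|\psi_j*(rb)\|_2^2\le(\delta-\mu)\|F\|_2^2$. Young's inequality gives $\sum_j\|\psi_j*G\|_2^2\le\delta\|G\|_2^2$. Plancherel's theorem and Lemma 1(b) give $\sum_j\|\psi_j*F\|_2^2\ge\Lambda(\Omega)\|F\|_2^2$. The triangle inequality yields (4).

For $\Omega_1<\Omega_2$, apply (4) with $\Omega=\Omega_2$, $I=\mathbb R$, $b=b_{\Omega_1}$, $\mu=\delta-\Lambda(\Omega_1)$ and $F=b\operatorname{sinc}((\Omega_2-\Omega_1)t)$. The right side vanishes, so $\Lambda(\Omega_2)\le\Lambda(\Omega_1)$. By (2), $\Lambda$ is continuous, with limits $\delta$, $\delta/2$, $\delta/3$ at $\Omega\delta=0,\pi,2\pi$. It is analytic and nonconstant on each of the two pieces, so it decreases strictly. ∎

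### C. Proof of Lemma 3

On the unit disc, consider the outer function
$$\Phi(\zeta)=\exp\Big\{L\Big(\frac s\pi-1+\frac2\pi\sum_{n\ge1}\frac{\sin ns}n\zeta^n\Big)\Big\}.\tag{16}$$
Its Taylor coefficients are real. We have $\log|\Phi|=L(U-1)$, where $U$ is the Poisson integral of the indicator of the arc $|\arg\zeta|<s$. Thus $\epsilon\le|\Phi|\le1$, and the boundary modulus is $1$ on that arc and $\epsilon$ on the complementary open arc.

Summing the series gives $U(-e^{-y})=\frac s\pi-\frac2\pi\arg(1+e^{-y+\mathrm is})$. This equals $V_s(y)$, since both vanish at $y=0$ and have the same derivative. Therefore
$$\Phi(-e^{-y})=e^{-L(1-V_s(y))},\qquad y>0.\tag{17}$$

Let $\Psi(\zeta)=\epsilon/\Phi(-\zeta)=\sum_{n\ge0}\Psi_n\zeta^n$, and put $\Psi_n=0$ for $n<0$. Then $|\Psi|\le1$, and $|\Psi(e^{-\mathrm i\xi})|=\epsilon$ for $\pi-s<|\xi|\le\pi$. Define
$$f(u)=\frac1{2\pi}\int_{|\xi|<\pi-s}\Psi(e^{-\mathrm i\xi})e^{\mathrm i\xi u}d\xi.$$
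Then $f\in\mathcal B_{\pi-s}$, $\|f\|_\infty\le1$, and $|f(n)-\Psi_n|\le\epsilon$ for all integers $n$. It remains to find $0\le n\le kL$ with $|\Psi_n|\ge2\epsilon^{1-\vartheta}$.

If $k=0$, take $n=0$, since $\Psi_0=\epsilon^{s/\pi}$.

If $k>0$, use the continuity of $\Theta$ to choose $0<k_0<\min\{k,V_s'(0)\}$ with $\Theta(s,k_0)>\vartheta$. Let $y_0>0$ solve $V_s'(y_0)=k_0$, so that $V_s(y_0)-k_0y_0=1-\Theta(s,k_0)$. Choose $\rho>0$ with $k_0+\rho\le k$ and $\rho y_0<\Theta(s,k_0)-\vartheta$. Then choose $\Delta\in(0,y_0)$ with
$$|V_s(y_0\pm\Delta)-V_s(y_0)\mp k_0\Delta|\le\rho\Delta/2.$$

The Poisson kernel is even and decreasing on $[0,\pi]$. Hence, on each circle about the origin, $U$ is smallest on the negative axis. By (17), the maximum of $|\Psi|$ on $|\zeta|=e^{-y}$ is $\Psi(e^{-y})=e^{-LV_s(y)}$. Cauchy's estimates at $y=y_0\pm\Delta$ give
$$|\Psi_n|e^{-ny_0}\le e^{-LV_s(y_0)}\exp\big(\tfrac12L\rho\Delta-\Delta|n-k_0L|\big).$$
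In the identity $\sum_n\Psi_ne^{-ny_0}=e^{-LV_s(y_0)}$, the terms with $|n-k_0L|>\rho L$ therefore contribute at most half of the total when $L$ is large. So some $n\ge0$ with $|n-k_0L|\le\rho L$ satisfies
$$|\Psi_n|\ge\frac{e^{-LV_s(y_0)+ny_0}}{4\rho L+2}\ge\frac{\epsilon^{1-\Theta(s,k_0)+\rho y_0}}{4\rho L+2}\ge2\epsilon^{1-\vartheta}$$
for small $\epsilon$. ∎

### D. Proof of Proposition 1

Let $h=\pi/\sigma_*$ and $k=\kappa/h$. Choose $s\in(\sigma h,\pi)$ and $\vartheta$ with $\theta<\vartheta<\Theta(s,k)$. Choose $\beta>0$ such that
$$\Omega:=\sigma+(\pi-s)/h+\beta<\sigma_*,$$
and put $\gamma_0=\kappa+6/\beta$. Let $f$ and $n$ be given by Lemma 3.

*Step 1: localization.* With $m=\lceil L\rceil$, define
$$W(u)=\operatorname{sinc}^4\Big(\frac{\beta u}8\Big)\operatorname{sinc}^m\Big(\frac{\beta u}{2m}\Big)\in\mathcal B_\beta.\tag{18}$$
Let $\ell$ be a constant to be fixed in Step 2. For $\bar\tau\in[-\kappa L-\ell-1,-\kappa L-\ell]$, set
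$$F(\tau)=f\Big(n-\frac{\tau-\bar\tau}h\Big)W(\tau-\bar\tau)D(\tau).$$
Since $\|D(\tau)\|\le(1+|\tau|)^2$, we have
$$\|W(\tau-\bar\tau)D(\tau)\|\lesssim(1+|\tau-\bar\tau|)^{-2}.\tag{19}$$
Thus $F\in\mathcal B_\Omega\cap L^2$.

For $\tau\le-\gamma_0L$ and large $L$, we have $\beta|\tau-\bar\tau|/(2m)\ge e$. There the last factor in (18) is at most $\epsilon$ in modulus, and (19) gains a factor $\epsilon$. Also, $\|\Pi(b)F\|_{L^2(I)}\le\epsilon$, because $|f|,|W|\le1$. Since $\Omega<\sigma_*$, Lemma 2 gives
$$\|F\|_2\le C_1\|F\|_{L^2(0,\infty)}+CL^C\epsilon,\tag{20}$$
where $C_1$ depends only on $\delta,\mu,\Omega$.

*Step 2: the future.* Let $\tau_j=\bar\tau+(n+j)h$. Fix a Schwartz function $K$ whose Fourier transform equals $h$ on $[-\Omega,\Omega]$ and is supported in $(-\pi/h,\pi/h)$. The sampling theorem gives
$$F(\tau)=\sum_{j\in\mathbb Z}F(\tau_j)K(\tau-\tau_j).$$
For $j\ge1$, the sample $F(\tau_j)$ contains the factor $f(-j)$. By (19), $\sum_{j\ge1}\|F(\tau_j)\|\lesssim\epsilon$. For $j\le0$, we have $\tau_j\le-\ell-|j|h$, because $nh\le\kappa L$. Hence
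$$\|F\|_{L^2(0,\infty)}\le CL^C\epsilon+\sqrt{\Omega/\pi}\,\|F\|_2\sum_{j\ge0}\|K\|_{L^2(\ell+jh,\infty)}.$$
Fix $\ell$ so large that the coefficient of $\|F\|_2$ is at most $1/(2C_1)$. Then (20) gives $\|F\|_2\lesssim\epsilon$, and so $\|F\|_\infty\lesssim\epsilon$. Since $F(\bar\tau)=f(n)D(\bar\tau)$, we obtain $\|D(\bar\tau)\|\lesssim\epsilon^\vartheta$.

*Step 3: continuation over a fixed distance.* The entire function $\tilde D(\zeta)=D(-\kappa L+\zeta)$ is $\lesssim1$ on every fixed disc, and $\lesssim\epsilon^\vartheta$ on $[-\ell-1,-\ell]$. The map $w\mapsto-\ell-\frac12+\frac14(w+w^{-1})$ sends the unit circle onto this segment. It sends some annulus $1\le|w|\le r_0$ onto a set containing the closed unit disc.

Hadamard's three-circles theorem on $1\le|w|\le r_1$, with $r_1>r_0$, gives
$$\|\tilde D(\zeta)\|\lesssim\epsilon^{\vartheta(1-\log r_0/\log r_1)},\qquad|\zeta|\le1.$$
Fix $r_1$ so large that this exponent exceeds $\theta$. Cauchy's estimates at $\zeta=0$ complete the proof. ∎

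### E. Proof of Lemma 4

We use the classical periodization device of Lewitan. Let $\beta=\sigma'-\sigma$ and $m=\lceil L\rceil\ge2$. Let $K(y)=c\operatorname{sinc}^{2m}(\beta y/(2m))$, with $c$ chosen so that $\int K=1$. The sinc power is at least $1/2$ for $|y|\le1/\beta$, so $c\le\beta$. For large $L$, we have $T\ge2em/\beta$, and therefore
$$K(y)\le\beta\epsilon^2(T/|y|)^{2m},\qquad|y|\ge T.\tag{21}$$

Put $\chi=K*\mathbf 1_{[-2T,2T)}$ and $\bar\phi(\tau)=\sum_{j\in\mathbb Z}(\chi\phi)(\tau+4jT)$. The function $\chi\phi$ is integrable and has spectrum in $[-\sigma',\sigma']$. The Fourier coefficients of $\bar\phi$ are proportional to samples of its transform, so $\bar\phi\in\mathcal T$.

Let $\tau_y$ be the point of $\tau+4T\mathbb Z$ that lies in $[y-2T,y+2T)$. Then
$$\bar\phi(\tau)=\int K(y)\phi(\tau_y)\,dy,\qquad\|\phi(\tau_y)\|\le C(3T+|y|)^2.$$
Moreover, $\tau_y=\tau$ when $|\tau|\le T$ and $|y|<T$. Both claims now follow from (21). ∎

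### F. Proof of Proposition 2

If $\theta>1$, take $Y=Z_0$, $c=0$, and a constant $E$ of norm $\epsilon$. Assume from now on that $\theta\le1$.

*Step 1: a positive envelope.* Let $\Phi=\sum_{n\ge0}\Phi_n\zeta^n$ be as in (16), and put
$$f_0(u)=\frac1{2\pi}\int_{-\pi}^\pi\Phi(e^{-\mathrm i\xi})e^{\mathrm i\xi u}d\xi=\frac{\sin\pi u}\pi\sum_{n\ge0}\frac{(-1)^n\Phi_n}{u-n}.$$
For $u<0$, the series converges absolutely, since $(\Phi_n)$ is square summable. Termwise integration gives
$$f_0(u)=-\frac{\sin\pi u}\pi A(u),\qquad A(u):=\int_0^\infty\Phi(-e^{-y})e^{uy}dy.\tag{22}$$
By (17), $0<A(u)\le1/|u|$.

Split $f_0=f_1+f_2$, where $f_1$ is the contribution of $|\xi|<s$. Then $f_1\in\mathcal B_s$ with $\|f_1\|_\infty\le1$, and $f_2\in\mathcal B_\pi$ with $\|f_2\|_\infty\le\epsilon$.

Since $\Theta(s,k)<\theta$, there are $\theta'<\theta$ and a compact interval of positive length on which $1-V_s(y)+ky\le\theta'$. By (17) and (22),
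$$A(-\ell-kL)\ge c_\ell\,\epsilon^{\theta'},\tag{23}$$
with $c_\ell>0$ independent of $\epsilon$.

*Step 2: the direction.* Let $n_\epsilon=\lceil2/\epsilon\rceil$ and $a_j=(-1)^jZ_0(-j)$. Expanding $\xi\mapsto e^{\mathrm i\xi u}$ in a Fourier series on $(-\pi,\pi)$ gives
$$Z_0(u)=\frac{\sin\pi u}\pi\sum_{j\in\mathbb Z}\frac{a_j}{u+j}.$$
Let $Z$ be the same expression with the sum restricted to $1\le j\le n_\epsilon$. Then $\|Z\|_\infty=O(L)$.

The sequence $(a_j)$ has bounded partial sums, because $Z_0$ has no frequency at $\pm\pi$. On the interval $[-n_\epsilon+\ell-1,-\ell+1]$, every omitted index satisfies $|u+j|\ge\ell-1$. Abel summation on each tail shows that $Z-Z_0$ and its first two derivatives are $O(1/\ell)$ there, uniformly in $\epsilon$.

Let $\chi$ be a smooth cutoff supported in that interval and equal to $1$ on $[-n_\epsilon+\ell,-\ell]$, with $C^2$ norm bounded by an absolute constant. Set $Y=Z_0+\chi(Z-Z_0)$. For a sufficiently large fixed $\ell$, it satisfies the required bounds.

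*Step 3: the excursion.* For scalar $\varphi\in\mathcal B_\pi$, define
$$(\mathcal S\varphi)(u)=-\sum_{j=1}^{n_\epsilon}a_j\,\frac{\varphi(u)-\varphi(-j)}{u+j}.$$
Each quotient is entire, has exponential type no larger than that of $\varphi$, and is bounded by $\|\varphi\|_\infty\min\{\pi,2/|u+j|\}$ on $\mathbb R$. Hence $\mathcal S$ does not increase the bandwidth, and $\|\mathcal S\varphi\|_\infty\le CL\|\varphi\|_\infty$.

By (22), $f_0(-j)=0$ for $j\ge1$, and $\mathcal Sf_0=AZ$ on $u<0$. Therefore
$$\|\mathcal Sf_1-AZ\|=\|\mathcal Sf_2\|\le CL\epsilon,\qquad u<0.$$
On $[-n_\epsilon+\ell,-\ell]$, we have $Z=Y$. To the left of this interval, $A\le\epsilon$ and $\|Z-Y\|=O(L)$. So there is a constant $C_0$ such that
$$\|\mathcal Sf_1\|_\infty\le C_0L,\qquad\|\mathcal Sf_1-AY\|\le C_0L\epsilon\quad(u\le-\ell).$$

Take $E=\mathcal Sf_1/(C_0L)$ and $c=A/(C_0L)$. The first part of (15) follows. By (23) and $\|Y\|\ge1/2$,
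$$\|E(-\ell-kL)\|\ge\frac{c_\ell\,\epsilon^{\theta'}}{2C_0L}-\epsilon>2\epsilon^\theta$$
for small $\epsilon$, since $\theta'<\theta\le1$. ∎

### G. Proof of Proposition 3

We may take $Q_0=I_3$. Choose $\beta>0$ such that $\sigma_1=\sigma+\beta<\Omega$ and $\theta<\theta_1:=\frac2\pi\arccos(\sigma_1/\Omega)$. Put $\gamma_0=6/\beta$.

The third component of $D$ is orthogonal to $b$, so its primitive $\int_0^\tau D_3$ is at most $\epsilon$ in modulus on $[-1,0]$. Step 3 of Appendix D, applied to this primitive, gives the claim for $D_3$.

For the other components, let $F=WD$, with $W$ as in (18). As in Step 1 of Appendix D, $\|F\|_2\lesssim1$ and $\|\Pi(b)F\|_{L^2(-\infty,0)}\lesssim\epsilon$. The function $\varphi=(F_1-\mathrm iF_2)e^{\mathrm i\Omega\tau}$ has spectrum in $S=[\Omega-\sigma_1,\Omega+\sigma_1]$. Its imaginary part is a component of $\Pi(b)F$. Hence $G=\varphi-\bar\varphi$ satisfies $\|G\|_{L^2(-\infty,0)}\lesssim\epsilon$.

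The function $H(\zeta)=\int_0^\infty G(\tau)e^{-\mathrm i\zeta\tau}d\tau$ belongs to the Hardy space $H^2$ of the lower half-plane, and $\|H-\mathcal FG\|_2\lesssim\epsilon$. So its boundary $L^2$ norm is $\lesssim1$ on $S\cup(-S)$ and $\lesssim\epsilon$ elsewhere.

Let $U$ be the harmonic measure of $S\cup(-S)$ in that half-plane. Multiplying $H$ by the outer function of modulus $\epsilon^{U-1}$ gives an $H^2$ function of norm $\lesssim1$. Thus
$$|H(\zeta)|\lesssim\epsilon^{1-U(\zeta)}|\operatorname{Im}\zeta|^{-1/2}.\tag{24}$$
On the negative imaginary axis,
$$U(-\mathrm iy)=\frac2\pi\arctan\frac{2\sigma_1y}{y^2+\Omega^2-\sigma_1^2}\le\frac2\pi\arcsin\frac{\sigma_1}\Omega=1-\theta_1.$$
Fix $X>\Omega+\sigma_1$ so large that $U\le1-\theta_1$ also holds for $|\zeta|\ge X$.

For $j\le2$, we have $2\pi\varphi^{(j)}(0)=\int_0^X(\mathrm i\xi)^j\mathcal FG(\xi)\,d\xi$. Replace $\mathcal FG$ by $H$, at a cost $\lesssim\epsilon$, and move the path to $0\to-\mathrm iX\to X-\mathrm iX\to X$. By (24), $|\varphi^{(j)}(0)|\lesssim\epsilon^{\theta_1}$. Since $W(0)=1$ and $W',W''$ are bounded, the same bound holds for $D_1^{(j)}(0)$ and $D_2^{(j)}(0)$. ∎
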